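\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{defn}{Definition}
\newtheorem{te}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Moore bounds for the error correction capability of bit flipping decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider LDPC codes with column weight $\gamma\geq 3$ and girth at least $2g'\geq 6$. We prove that parallel bit flipping corrects every error pattern of weight less than the smaller of $n_0(\lceil\gamma/2\rceil,g')$ and $n_0(\lfloor\gamma/2\rfloor+1,2\lceil g'/2\rceil)/2$, where $n_0$ is the Moore bound. The guarantee previously obtained from expansion, for $\gamma\geq4$, is $n_0(\gamma/2,g')/2$. The gain is exponential in the girth for odd $\gamma$, and is a factor of two for even $\gamma$ when $g'$ is odd or large. The new bound is exact whenever the relevant Moore bound is attained, in particular at every girth for $\gamma=3$ and $\gamma=4$. We prove the same bound for serial bit flipping when $\gamma\leq4$, when $\gamma$ is odd and $g'$ is even, and when $\gamma$ is even and $2g'\geq\gamma^6$.
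\end{abstract}

\section{Introduction}
Bit flipping is the simplest of the iterative methods for decoding low-density parity-check (LDPC) codes \cite{gallager}. Zyablov and Pinsker \cite{zyablov} proved that it corrects a linear number of worst case errors on almost all regular codes of column weight at least five, and Burshtein \cite{burshtein} extended this to column weight four. Sipser and Spielman \cite{spielman} gave a sufficient condition for an individual code of column weight $\gamma$: small sets of variable nodes should expand by more than $3\gamma/4$. Expansion is hard to certify, so it is natural to ask what follows from the column weight and the girth alone.

Chilappagari, Nguyen, Vasi\'c and Marcellin \cite{source,journal} addressed this question with the Moore bound $n_0$. For $\gamma\geq4$ and girth $2g'$, they showed that sets of fewer than $n_0(\gamma/2,g')$ variable nodes have the required expansion, and concluded that fewer than $n_0(\gamma/2,g')/2$ errors are always corrected. They also showed that a cage of degree $\lceil\gamma/2\rceil$ and girth $g'$ yields a pattern that is not corrected. Even if cages met the Moore bound, these two estimates would differ by a factor of two for even $\gamma$, and by a factor exponential in $g'$ for odd $\gamma$.

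Later work concerns mainly small girth or small column weight. If there are no four-cycles, one round of majority logic corrects $\lfloor\gamma/2\rfloor$ errors; see Tillich \cite{tillich} and Santini \textit{et al.} \cite{santini}. The comparison in \cite{santini} shows that for $\gamma\geq4$ this can improve on \cite{journal} at girths six and eight, but not beyond. For $\gamma=3$, Nguyen, Vasi\'c and Marcellin \cite{twobit} described an oscillation of the parallel algorithm on a cycle and noted that the guaranteed number of errors is less than $\lceil g'/2\rceil$. For $\gamma=3$ and girth at least ten, the exact answer is known for a different decoder, Gallager A \cite{parttwo}. The bound of \cite{source,journal} is the best bit flipping guarantee that we know of for general column weight and girth.\footnote{The capability of bit flipping is also the subject of \cite{chenlu}. Its text was not available to us, and we make no comparison with it.}

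In this paper we replace that guarantee by one that matches an upper bound term by term, with Moore bounds in place of cage orders. The improvement cannot come in general from a better expansion theorem. For example, when $\gamma=4$ the $g'$ variable nodes of a shortest cycle have only $3g'$ neighbors, so the range of expansion in \cite{source} is already optimal. We work instead with the sets of corrupt nodes at different stages of decoding. For the parallel algorithm this leads to two obstructions: a fixed point, and an oscillation between the two sides of a bipartite graph. The serial algorithm needs a separate treatment, and we show that it is sometimes strictly weaker.

Section \ref{prelim} fixes the notation. Section \ref{parallel} contains the main theorem, on the parallel algorithm, and Section \ref{serial} treats the serial algorithm. Section \ref{cages} constructs uncorrectable patterns and lists cases in which the bounds meet. Section \ref{discussion} gives numerical values and states what remains open.

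\section{Preliminaries}\label{prelim}
This section collects the notation, the two algorithms and the form of the Moore bound that we need.

\subsection{Graph Theory Notation}
All graphs are finite and simple. The set of neighbors of a node $u$ is $N(u)$, and $\Gamma[X]$ is the subgraph of $\Gamma$ induced by $X$. The girth is the length of a shortest cycle, and is infinite for a forest. A walk is \textit{non-backtracking} if it never traverses an edge and immediately returns along it. A non-backtracking walk that repeats a node contains a cycle, so one that is shorter than the girth is a path.

\subsection{LDPC Codes and Decoding Algorithms}
A Tanner graph $G$ is a bipartite graph on a set $V$ of variable nodes and a set of check nodes. It is $\gamma$-left regular if every variable node has degree $\gamma$, and $(\gamma,\rho)$ regular if in addition every check has degree $\rho$. Throughout, $\gamma\geq3$ and $g'\geq3$ are integers, and
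\[
q=\lfloor\gamma/2\rfloor,\qquad r=\lceil g'/2\rceil .
\]

A variable node is \textit{corrupt} if its current value differs from the transmitted one. A check is unsatisfied exactly when it has an odd number of corrupt neighbors. A variable node is \textit{flippable} if more than half of its checks, that is, at least $q+1$ of them, are unsatisfied. The two algorithms of \cite{spielman} are as follows.
\begin{itemize}
\item \textit{Parallel:} in each round, flip all flippable nodes at once.
\item \textit{Serial:} in each step, flip one flippable node, chosen arbitrarily.
\end{itemize}
Both stop when no node is flippable. The serial algorithm always stops, since each step lowers the number of unsatisfied checks. An error pattern is \textit{corrected} if the set of corrupt nodes becomes empty. For the serial algorithm we require this for every order of flips.

\subsection{The Moore Bound}
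Let $M_k(z)=1+z+\cdots+z^{k-1}$. For real $d\geq2$, the Moore bound is
\begin{align*}
n_0(d,2k)&=2M_k(d-1),\\
n_0(d,2k-1)&=1+dM_{k-1}(d-1)\\
&=M_k(d-1)+M_{k-1}(d-1).
\end{align*}
For $k\geq2$ both expressions are strictly increasing in $d$. As in \cite{source}, we rely on a theorem of Alon, Hoory and Linial.

\begin{te}[\cite{ahl}]\label{ahl}
A nonempty graph with girth at least $g\geq3$ and average degree at least $d\geq2$ has at least $n_0(d,g)$ nodes.
\end{te}

\section{Error Correction, Column Weight and Girth}\label{parallel}
In this section and the next, $G$ is a $\gamma$-left regular Tanner graph of girth at least $2g'$. We introduce two tools and then prove the main theorem.

\subsection{Definitions}
The first definition generalizes the inverse edge-vertex incidence graph of \cite{source}, in which every forest is a star. The freedom to choose the forests will be important.

\begin{defn}
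For every check $c$, choose a forest whose nodes lie in $N(c)$. The union of these forests, viewed as a graph on $V$, is a \textit{forest graph} of $G$.
\end{defn}

Two variable nodes share at most one check. Each edge of a forest graph therefore belongs to a unique check.

\begin{lema}\label{forest}
Every forest graph of $G$ has girth at least $g'$.
\end{lema}
\begin{IEEEproof}
Cut a cycle of length $\ell$ into maximal arcs whose edges belong to a single check. A forest has no cycle, so the number $k$ of arcs satisfies $2\leq k\leq\ell$. Replace each arc by the path of length two through its check. The ends of an arc are distinct, and so are the checks of consecutive arcs. We obtain a closed non-backtracking walk of length $2k$ in $G$, whence $\ell\geq k\geq g'$.
\end{IEEEproof}

\begin{defn}
Let $A\subseteq V$ and $v\in V$. An \textit{$A$-check of $v$} is a check adjacent to $v$ that has a neighbor in $A\setminus\{v\}$.
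\end{defn}

Let $A_t$ be the set of corrupt nodes after $t$ rounds of the parallel algorithm. If the algorithm stops, we keep $A_t$ constant from then on.

\begin{lema}\label{round}
A node $v\in A_{t+1}$ has at least $\lceil\gamma/2\rceil$ $A_t$-checks. If $v\notin A_t$, it has at least $q+1$.
\end{lema}
\begin{IEEEproof}
If $v\notin A_t$, then $v$ was flipped. It had at least $q+1\geq\lceil\gamma/2\rceil$ unsatisfied checks, and each of them has a neighbor in $A_t$. If $v\in A_t$, then $v$ was not flipped. It had at least $\gamma-q=\lceil\gamma/2\rceil$ satisfied checks, and each of them has a second neighbor in $A_t$.
\end{IEEEproof}

\begin{defn}
We set
\begin{equation}\label{tau}
\tau(\gamma,g')=\min\Big\{n_0(\lceil\gamma/2\rceil,g'),\ \tfrac12 n_0(q+1,2r)\Big\}.
\end{equation}
\end{defn}

The second term equals $M_r(q)$. We have $n_0(q+1,g')\geq M_r(q)$. For $q\geq2$ we also have $n_0(q,2r-1)\leq M_r(q)$, because $q(q-1)^{i-1}\leq q^i$ for $i\geq1$. Hence $\tau=\tau(\gamma,g')$ is given by
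\[
\tau=\begin{cases}
M_r(q), & \gamma\text{ odd},\\
\min\{2M_r(q-1),M_r(q)\}, & \gamma\text{ even},\ g'\text{ even},\\
n_0(q,g'), & \gamma\text{ even},\ g'\text{ odd}.
\end{cases}
\]

\subsection{The Main Theorem}
\begin{te}\label{main}
Let $\gamma\geq3$ and $g'\geq3$. On a $\gamma$-left regular Tanner graph of girth at least $2g'$, the parallel bit flipping algorithm corrects every error pattern of weight less than $\tau(\gamma,g')$. If $\gamma$ is even and $g'$ is odd, it needs at most $(g'-1)/2$ rounds to do so. In the other cases, the number of corrupt nodes drops in every round until it is zero.
\end{te}
\begin{IEEEproof}
We follow the three cases in the formula for $\tau$. In the first two it suffices to show that
\begin{equation}\label{goal}
|A_{t+1}|\geq|A_t|>0\quad\Longrightarrow\quad|A_t|\geq\tau .
\end{equation}
Assume the left side. Put $A=A_t$ and $m=|A|$, and choose $B\subseteq A_{t+1}$ with $|B|=m$. (A similar truncation is used in \cite{spielman,journal}.)

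For every check $c$ with a neighbor in $A$, take the star on $N(c)$ centered at a node of $A$. Let $\Gamma$ be the resulting forest graph. Each $A$-check $c$ of a node $v$ gives $v$ a neighbor in $A$ in the graph $\Gamma$. Indeed, if $v$ is not the center of the star of $c$, it is joined to the center. If $v$ is the center, it is joined to all of $N(c)\setminus\{v\}$. Different checks give different neighbors. By Lemma \ref{round}, in $\Gamma$:
\begin{itemize}
\item each node of $B\cap A$ has at least $\lceil\gamma/2\rceil$ neighbors in $A$;
\item each node of $B\setminus A$ has at least $q+1$ neighbors in $A$.
\end{itemize}

\textit{Case 1: $\gamma$ odd.} Here $\lceil\gamma/2\rceil=q+1$. Form a bipartite graph on disjoint copies of $A$ and $B$, joining the copy of $a\in A$ to the copy of $b\in B$ when $ab$ is an edge of $\Gamma$. It has $2m$ nodes and at least $(q+1)m$ edges. Each of its cycles projects to a closed non-backtracking walk in $\Gamma$, and so has length at least $g'$ by Lemma \ref{forest}. This length is even, and is therefore at least $2r$. Theorem \ref{ahl} gives $2m\geq n_0(q+1,2r)$, which proves (\ref{goal}).

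\textit{Case 2: $\gamma=2q$ and $g'=2r$.} Here $q\geq2$. Let $x=|B\setminus A|$, so that $|A\cap B|=m-x$ and $|A\cup B|=m+x$. At least $q(m-x)/2$ edges of $\Gamma$ lie inside $A$, and at least $(q+1)x$ edges join $B\setminus A$ to $A$. The average degree of $\Gamma[A\cup B]$ is thus at least
\[
\frac{q(m-x)+2(q+1)x}{m+x}=q+\theta,\qquad\theta=\frac{2x}{m+x}.
\]
Note that $0\leq\theta\leq1$ and $m=(1-\theta/2)(m+x)$. With $z=q-1+\theta$, Theorem \ref{ahl} yields
\[
m\geq(2-\theta)M_r(z)=(q+1-z)M_r(z)=:P(z).
\]
Expanding the product and differentiating, we find
\begin{align*}
P(z)&=q+1+q\sum_{i=1}^{r-1}z^i-z^r,\\
\frac{P'(z)}{z^{r-1}}&=q\sum_{i=1}^{r-1}iz^{i-r}-r .
\end{align*}
The last expression is decreasing for $z>0$. So $P'$ changes sign at most once there, and only from positive to negative. The minimum of $P$ on $[q-1,q]$ is therefore attained at an endpoint. Since $P(q-1)=2M_r(q-1)$ and $P(q)=M_r(q)$, this proves (\ref{goal}).

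\textit{Case 3: $\gamma=2q$ and $g'=2r-1$.} We count on the decoding tree, in the manner of \cite{gallager,tanner}. Suppose that $A_{r-1}$ contains a node $v_0$. We must show that $|A_0|\geq n_0(q,g')$.

The girth of $G$ is at least $4r-2$, so the nodes within distance $2(r-1)$ of $v_0$ induce a tree. Root it at $v_0$, and say that a variable node at distance $2j$ has level $j$. Let $\sigma(v)$ be the number of nodes of $A_0$ among $v$ and its descendants. We claim that if $v\in A_t$ has level $j\geq1$ and $j+t\leq r-1$, then
\begin{equation}\label{tree}
\sigma(v)\geq M_{t+1}(q-1).
\end{equation}

We use induction on $t$. For $t=0$ the node $v$ itself is counted. Let $t\geq1$. Then $j\leq r-2$, so all checks of $v$ except its parent are children of $v$. By Lemma \ref{round} we can select $q-1$ children that are $A_{t-1}$-checks of $v$. By induction, at least $M_t(q-1)$ nodes of $A_0$ lie below each of them.

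We now find one more node of $A_0$. If $v\in A_0$, take $v$. Otherwise let $s$ be the first index with $v\in A_s$, so that $1\leq s\leq t$. By Lemma \ref{round}, $v$ has at least $q+1$ $A_{s-1}$-checks. One of them is neither the parent nor a selected child, and by induction a node of $A_0$ lies below it. Thus $\sigma(v)\geq1+(q-1)M_t(q-1)$, which is (\ref{tree}).

The root has no parent, so the same argument applies to it with $t=r-1$ and with $q$ selected children. It gives
\[
|A_0|\geq\sigma(v_0)\geq1+qM_{r-1}(q-1)=n_0(q,g'),
\]
as required.
\end{IEEEproof}

\textit{Notes:}
\begin{enumerate}
\item For every $\gamma\geq4$, both terms in (\ref{tau}) exceed the bound $n_0(\gamma/2,g')/2$ of \cite{source}.
\item For fixed odd $\gamma\geq5$, the ratio of the two bounds has order $((\gamma-1)/(\gamma-2))^{g'/2}$ as $g'$ grows.
\item For even $\gamma$, the ratio is exactly two if $g'$ is odd, and also for all sufficiently large even $g'$.
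\end{enumerate}

\section{The Serial Algorithm}\label{serial}
The serial algorithm may corrupt many nodes before it repairs any. We therefore study the set of all nodes that are ever corrupt. After two lemmas on this set, we state the guarantee.

\subsection{Seeded Graphs}
\begin{defn}
A \textit{seeded graph} is a graph on a linearly ordered set $U$, together with an initial segment $S$ of \textit{seeds}, such that every node of $U\setminus S$ has at least $q+1$ earlier neighbors.
\end{defn}

In a seeded graph, for $|S|\leq k\leq|U|$, the number $e_k$ of edges among the first $k$ nodes satisfies
\begin{equation}\label{back}
e_k\geq(q+1)(k-|S|).
\end{equation}
This is the usual edge count of bootstrap percolation.

\begin{lema}\label{seeded}
Suppose that a run of the serial algorithm on $G$ fails to correct a pattern of weight $m$. Then there is a seeded graph $\Gamma$ of girth at least $g'$, with $m$ seeds, that has a nonempty subgraph of minimum degree at least $\lceil\gamma/2\rceil$.
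\end{lema}
\begin{IEEEproof}
Let $S$ and $Z\neq\emptyset$ be the initial and final sets of corrupt nodes. Let $U$ consist of all nodes that are corrupt at some time. Order $U$ by listing $S$ first and then the other nodes by the time of their first flip.

For each check $c$, build a tree on $N(c)\cap U$ as follows. Join the first node of $N(c)\cap Z$, if there is one, to the later nodes of $N(c)\cap Z$. Then join the first node of $N(c)\cap U$ to every later node of $N(c)\cap U$ that has no earlier neighbor in this tree yet. Every node but the first receives exactly one earlier neighbor, so the result is a tree. The union $\Gamma$ of these trees, on the node set $U$, has girth at least $g'$ by Lemma \ref{forest}.

Just before its first flip, a node $v\in U\setminus S$ has at least $q+1$ unsatisfied checks. Each contains an earlier node of $U$, and so gives $v$ an earlier neighbor in $\Gamma$. When the algorithm stops, a node $v\in Z$ has at least $\lceil\gamma/2\rceil$ satisfied checks. Each contains another node of $Z$, and so gives $v$ a neighbor in $\Gamma[Z]$.
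\end{IEEEproof}

For even $\gamma$ we need a finer count than (\ref{back}). The \textit{$q$-core} $T$ of a graph $\Gamma$ is the largest node set that induces a subgraph of minimum degree at least $q$. It is what remains after repeatedly deleting a node with at most $q-1$ remaining neighbors. An \textit{ear} is a path of length at least two whose two distinct ends lie in $T$ and whose other nodes lie outside $T$. An ear is \textit{short} if its length is at most six.

\begin{lema}\label{core}
Let $q\geq2$, and let $\Gamma$ be a seeded graph with $m$ seeds and $q$-core $T$. Let $n=|T|$, let $qn+\eta$ be the sum of the degrees in $\Gamma[T]$, and let $p$ be the number of nodes of $T$ that are ends of short ears. Then
\[
m\geq n-\eta-p .
\]
\end{lema}
\begin{IEEEproof}
Let $W$ be the set of nodes of $T\setminus S$ that have degree exactly $q$ in $\Gamma[T]$ and are not ends of short ears. Then $|T\setminus S|\leq\eta+p+|W|$. Put $X=S\setminus T$ and $Y=U\setminus(S\cup T)$. Since $m=n-|T\setminus S|+|X|$, it suffices to prove that $|X|\geq|W|$.

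Each $v\in W$ has degree at least $q+1$ in $\Gamma$, so we can choose a neighbor $z_v\notin T$. The only neighbor of $z_v$ in $T$ is $v$, since a second one would give an ear of length two. Let $R_v$ consist of $z_v$ and its neighbors outside $T$. For distinct $v,v'\in W$, the sets $R_v$ and $R_{v'}$ are disjoint, and no node outside $T$ has a neighbor in both. Otherwise there would be a walk of length at most six from $v$ to $v'$ through nodes outside $T$, and it would contain a short ear with end $v$.

From each $R_v$ that contains a seed, choose one seed. Let $D\subseteq X$ be the set of chosen seeds. If $R_v$ contains no seed, then $R_v\subseteq Y$, and $|R_v|\geq q+1$ because $z_v$ has degree at least $q+1$. Hence
\begin{equation}\label{ylow}
|Y|\geq(q+1)(|W|-|D|).
\end{equation}

We now count the edges of $\Gamma-D$ that have an end outside $T$. A node of $Y$ has at most one neighbor in $D$, and so has at least $q$ earlier neighbors outside $D$. There are thus at least $q|Y|$ such edges. On the other hand, charge each such edge to the end that is deleted first when $\Gamma$ is reduced to its core. That end lies in $Y\cup(X\setminus D)$, and no node is charged more than $q-1$ times. Therefore
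\[
q|Y|\leq(q-1)(|Y|+|X|-|D|),
\]
that is, $|Y|\leq(q-1)(|X|-|D|)$. Together with (\ref{ylow}) and $|W|\geq|D|$, this gives $|X|\geq|W|$.
\end{IEEEproof}

\subsection{The Serial Bound}
\begin{te}\label{ser}
Let $\gamma\geq3$ and $g'\geq3$, and put $\kappa=\lceil\gamma/2\rceil$. On a $\gamma$-left regular Tanner graph of girth at least $2g'$, the serial bit flipping algorithm corrects every error pattern of weight less than
\begin{equation}\label{serbound}
\Big(1-\frac{\kappa}{2q+2}\Big)\,n_0(\kappa,g').
\end{equation}
It corrects every pattern of weight less than $\tau(\gamma,g')$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\gamma$ is odd and $g'$ is even;
\item[(b)] $\gamma\leq4$ or $g'\leq4$;
\item[(c)] $\gamma$ is even and $2g'\geq\gamma^6$.
\end{enumerate}
\end{te}
\begin{IEEEproof}
Suppose that a pattern of weight $m$ is not corrected. Let $\Gamma$ be the graph of Lemma \ref{seeded}, and put $\mu=n_0(\kappa,g')$, an integer. Both (\ref{serbound}) and $\tau$ are at most $\mu$, so we may assume that $m<\mu$.

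By Theorem \ref{ahl}, $|U|\geq\mu$. By the same theorem and the strict monotonicity of $n_0$, the first $\mu$ nodes induce a graph of average degree at most $\kappa$. Now (\ref{back}) gives $(q+1)(\mu-m)\leq\kappa\mu/2$, so $m$ is at least (\ref{serbound}).

For odd $\gamma$, (\ref{serbound}) equals $n_0(q+1,g')/2$. This proves (a). For $\gamma=3$ it gives $m\geq\lceil g'/2\rceil=\tau$. Next, $U\neq S$ because $m<\mu$, and the first node after $S$ has $q+1$ neighbors in $S$. So $m\geq q+1$, which equals $\tau$ when $g'\leq4$. In the two remaining cases we show that $m<\mu$ is impossible.

\textit{The case $\gamma=4$, $g'\geq5$.} Here $q=2$ and $\mu=g'$. Restrict $\Gamma$ to the shortest initial segment that contains a cycle. Its last node $v$ is not a seed, since $m<g'$. Keep exactly three edges at $v$, two of which lie on a common cycle. The result is a seeded graph with $m$ seeds, and it becomes a forest when $v$ is removed.

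Its $2$-core is therefore either a cycle, or a pair of nodes joined by three internally disjoint paths. The latter occurs when all three neighbors of $v$ lie in one tree of the forest. A $2$-core has no ears, since adding an ear would preserve minimum degree two. So $p=0$ in Lemma \ref{core}. For a cycle, $\eta=0$ and $m\geq n\geq g'$. For three paths, $\eta=2$. Any two of the paths have total length at least $g'$, so $n\geq3g'/2-1$ and
\[
m\geq 3g'/2-3>g'-1 .
\]
Either way $m\geq g'$, a contradiction.

\textit{The case $\gamma=2q\geq6$, $2g'\geq\gamma^6$.} Put $\lambda=q-1\geq2$. Then
\[
r\geq16q^6\geq16\lambda^6+6,\qquad\mu\leq2M_r(\lambda)<4\lambda^{r-1}.
\]
As a polynomial in $d-1$, $n_0(d,g')$ has nonnegative coefficients, and the coefficient of $(d-1)^{r-1}$ is at least one. Hence, for $\theta\geq0$,
\begin{equation}\label{slope}
n_0(q+\theta,g')-\mu\geq\theta(r-1)\lambda^{r-2}\geq16\theta\lambda^{r-1}.
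\end{equation}
In particular $n_0(q+1,g')>2\mu$. If $|U|\geq2\mu$, then by (\ref{back}) the first $2\mu$ nodes induce average degree at least $q+1$, contrary to Theorem \ref{ahl}. So, in the notation of Lemma \ref{core},
\[
0<n\leq|U|<2\mu<8\lambda^{r-1}.
\]
Theorem \ref{ahl} for $\Gamma[T]$, and (\ref{slope}) with $\theta=\eta/n$, now give
\begin{equation}\label{eta}
n-\mu\geq2\eta .
\end{equation}

To bound $p$, define a \textit{detour} to be a directed path of length at most $r-1$ that starts and ends in $T$ and visits a node outside $T$. Fix $u\in T$. Paths of length at most $r-1$ from $u$ have distinct ends, since $g'\geq2r-1$. At least $n_0(q,2r-1)$ of them, counting the trivial path, lie in $\Gamma[T]$.

If $g'=2r$, add to these the paths of length $r$ in $\Gamma[T]$ that leave $u$ along one fixed edge. There are at least $\lambda^{r-1}$ of them, and $n_0(q,2r-1)+\lambda^{r-1}=n_0(q,2r)$. All ends remain distinct, since a coincidence would give a cycle of length at most $2r-1$. For either parity of $g'$, then, at least $\mu$ nodes of $T$ are not ends of detours from $u$. So at most $n-\mu$ detours start at $u$, and there are at most $n(n-\mu)$ detours in all.

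There are at least $p$ directed short ears. Take one, and take $0\leq i\leq r-7$. Extend the ear by non-backtracking walks in $\Gamma[T]$, of length $i$ before its start and of length $r-7-i$ after its end. This can be done in at least $\lambda^{r-7}$ ways. The result is non-backtracking and has length at most $r-1$, so it is a detour. The detour determines the ear, the value of $i$ and both extensions. Therefore
\[
n(n-\mu)\geq p(r-6)\lambda^{r-7}\geq16p\lambda^{r-1}\geq2pn .
\]
Thus $n-\mu\geq2p$. With (\ref{eta}) and Lemma \ref{core}, we get $m\geq n-\eta-p\geq\mu$, a contradiction.
\end{IEEEproof}

\textit{Remark:} The bound (\ref{serbound}) equals $n_0((\gamma+1)/2,g')/2$ for odd $\gamma$ and $\frac{q+2}{q+1}\,n_0(\gamma/2,g')/2$ for even $\gamma$. It exceeds the bound of \cite{source} for all $\gamma\geq4$, and for odd $\gamma$ the gain is again exponential in $g'$.

\section{Cage Graphs and Decoding Failures}\label{cages}
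We now turn to upper bounds. Let $w_P(\gamma,g')$ be the least weight of a pattern that the parallel algorithm does not correct, over all $\gamma$-left regular Tanner graphs of girth exactly $2g'$. Define $w_S(\gamma,g')$ in the same way for the serial algorithm. We first complete the augmented incidence graphs of \cite{source} to regular Tanner graphs, so that the examples can have design rate close to one.

\begin{lema}\label{embed}
Let $H$ be a graph of maximum degree at most $\gamma$ and girth at least $g'$, and let $\rho\geq3$. There is a $(\gamma,\rho)$ regular Tanner graph of girth $2g'$ whose variable nodes include the nodes of $H$, with the following property. Whenever the corrupt set $A$ lies in $H$:
\begin{enumerate}
\item no variable node outside $H$ is flippable;
\item a node $v$ of $H$ with $j$ $H$-neighbors in $A$ has exactly $j$ satisfied checks if $v\in A$, and exactly $j$ unsatisfied checks if $v\notin A$.
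\end{enumerate}
\end{lema}
\begin{IEEEproof}
Take the disjoint union of $H$ and a cycle of length $g'$. Subdivide every edge by a check, and attach pendant checks until every variable node has degree $\gamma$. Attach new pendant variable nodes until every check has degree $\rho$. Finally give each new variable node $\gamma-1$ new pendant checks, called ports. The resulting graph $Q$ has girth $2g'$. Let $L\geq2$ be its number of ports.

Biregular bipartite graphs exist for any two degrees at least two and arbitrarily large girth \cite{flsuw}. Let $K$ be one with left degree $L$, right degree $\rho$ and girth at least $2g'$. Replace each left node of $K$ by a copy of $Q$, identifying the $L$ ports with the $L$ neighbors of that node. The result is $(\gamma,\rho)$ regular.

A cycle that avoids the ports lies in one copy of $Q$. Any other cycle passes to a different copy at each port, and so traces a closed non-backtracking walk in $K$ that is no longer than the cycle. The girth is therefore $2g'$.

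Identify $H$ with its image in one copy of $Q$. A variable node outside $H$ has at most one check with a neighbor in $H$. As $q+1\geq2$, this gives 1). A check has two neighbors in $H$ if it subdivides an edge of $H$, and at most one otherwise. This gives 2).
\end{IEEEproof}

Let $n_c(d,g)$ be the least order of a $d$-regular graph of girth at least $g$. Let $n_b(d,g)$ be the least order of such a graph that is also bipartite.

\begin{te}\label{upper}
For $\gamma\geq3$ and $g'\geq3$, both $w_P(\gamma,g')$ and $w_S(\gamma,g')$ are at most
\begin{equation}\label{ub}
\min\Big\{n_c(\lceil\gamma/2\rceil,g'),\ \tfrac12n_b(q+1,2r)\Big\}.
\end{equation}
A failure of this weight occurs on some $(\gamma,\rho)$ regular Tanner graph of girth $2g'$ for every $\rho\geq3$.
\end{te}

The first term is the bound of \cite{source,journal}. The second extends the oscillation described in \cite{twobit} for $\gamma=3$.

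\begin{IEEEproof}
Apply Lemma \ref{embed} to a $\lceil\gamma/2\rceil$-regular graph $H$ of girth at least $g'$, and corrupt all of $H$. No node is flippable, so both algorithms fail.

Next let $H$ be $(q+1)$-regular and bipartite, of girth at least $2r$. Its sides $A$ and $B$ have equal size. Corrupt $A$. Each node of $A$ has $\gamma$ unsatisfied checks, and each node of $B$ has $q+1$. Under the parallel algorithm the corrupt set therefore alternates between $A$ and $B$ forever. The serial algorithm may flip the nodes of $B$ one after another. Then all of $H$ is corrupt and no node is flippable.
\end{IEEEproof}

The bounds (\ref{tau}) and (\ref{ub}) differ only in that cage orders take the place of Moore bounds. Improving Theorem \ref{main} by any factor would thus improve the corresponding Moore bound, for regular or for regular bipartite graphs, by the same factor.

\begin{cor}\label{exact}
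Let $\gamma\geq3$ and $g'\geq3$. Then $w_P(\gamma,g')=\tau(\gamma,g')$ in each of the following cases:
\begin{enumerate}
\item $\gamma\leq4$ or $g'\leq4$;
\item $\gamma$ is odd, $q$ is a prime power and $g'\in\{5,6,7,8,11,12\}$;
\item $\gamma$ is even, $g'\in\{6,8,12\}$, and either $\tau=M_r(q)$ with $q$ a prime power, or $\tau=2M_r(q-1)$ with $q-1$ a prime power;
\item $\gamma\in\{6,14\}$ and $g'=5$.
\end{enumerate}
Also $w_S(\gamma,g')=\tau(\gamma,g')$ in case 1), and in case 2) when $g'$ is even.
\end{cor}
\begin{IEEEproof}
The Moore bound is attained by cycles, by the graphs $K_{d,d}$, and by the Petersen and Hoffman--Singleton graphs, which have girth five and degrees three and seven. For every prime power $s$, it is also attained at girths $6$, $8$ and $12$ by $(s+1)$-regular bipartite graphs, the incidence graphs of generalized polygons \cite{survey}. In each listed case, one of these graphs makes (\ref{ub}) equal to $\tau$. Theorems \ref{main} and \ref{ser} give the lower bounds.
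\end{IEEEproof}

For instance, column weight four and girth $2g'\geq10$ guarantee the correction of exactly $g'-1$ errors under either algorithm.

\textit{Remark:} Theorem \ref{main} does not hold for the serial algorithm without some restriction. Let $\gamma=5$ and $g'=5$, so that $\tau=7$. Apply Lemma \ref{embed} to the Petersen graph, and corrupt the six nodes outside an independent set of size four. The serial algorithm may flip those four nodes in turn, after which it stops. Hence $w_S(5,5)\leq6<7=w_P(5,5)$.

\section{Discussion}\label{discussion}
Table \ref{tab} compares Theorem \ref{main} with the earlier guarantee. By Corollary \ref{exact}, all but three of the new entries are best possible.

\begin{table}[t]
\centering
\caption{Errors guaranteed to be corrected by the parallel algorithm: bound of \cite{source} / Theorem \ref{main}. Bold entries are optimal.}
\label{tab}
\begin{tabular}{c|ccccc}
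\hline
 & \multicolumn{5}{c}{Girth $2g'$}\\
$\gamma$ & 10 & 12 & 14 & 16 & 24\\
\hline
4 & 2/\textbf{4} & 2/\textbf{5} & 3/\textbf{6} & 3/\textbf{7} & 5/\textbf{11}\\
5 & 3/\textbf{6} & 4/\textbf{6} & 6/\textbf{14} & 8/\textbf{14} & 20/\textbf{62}\\
6 & 4/\textbf{9} & 6/\textbf{12} & 10/21 & 14/\textbf{29} & 62/\textbf{125}\\
7 & 6/\textbf{12} & 9/\textbf{12} & 17/\textbf{39} & 25/\textbf{39} & 162/\textbf{363}\\
8 & 8/16 & 12/\textbf{20} & 26/52 & 39/\textbf{79} & 363/\textbf{727}\\
\hline
\end{tabular}
\end{table}

Left regularity enters the guarantees only through Lemmas \ref{round} and \ref{seeded}, whose conclusions remain true when degrees are larger. Theorems \ref{main} and \ref{ser} therefore also hold for irregular codes with all column weights at least $\gamma$, a node being flippable when more than half of its own checks are unsatisfied.

Two questions remain. Where the relevant Moore bound is not attained, we have only placed $w_P$ between (\ref{tau}) and (\ref{ub}), and the distance between these is governed by the open cage problem \cite{survey}. For the serial algorithm, outside the three cases of Theorem \ref{ser}, the bound (\ref{serbound}) may fall short of $\tau$ by a factor of up to two. The Petersen example shows that some loss is unavoidable, but we do not know how much. We have not tried to optimize the condition $2g'\geq\gamma^6$.

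\end{document}
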